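# Spike Recovery by Gradient Flow below the BBP Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when gradient flow recovers a spike shared by a matrix and a tensor. Sarao Mannelli et al. (2019) conjectured that a small initial overlap grows exactly when the marginal states attracting the flow undergo a Baik–Ben Arous–Péché (BBP) transition. We show that this criterion is not the recovery threshold. For a tensor of order $p\ge3$ and a noiseless matrix, the flow recovers the spike from every initial overlap $\varepsilon>0$ once the signal exceeds $2/p$ times the BBP value. Recovery takes time $O(\varepsilon^{-3})$, and below the BBP value it takes at least order $\log^3(1/\varepsilon)$. For the noisy maximum likelihood loss of the conjecture, the same factor $2/p$ holds at low noise, from overlaps polynomially small in the noise level. The key step shows that an almost stationary state with a small positive overlap lies so far below the threshold energy that the flow must keep moving.

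## 1 Introduction

Gradient methods often find a planted signal in a landscape with exponentially many spurious local optima. The spiked matrix-tensor model (Sarao Mannelli et al., 2019, 2020) is a standard test case for explanations of this fact. One observes noisy versions of $vv^\top$ and $v^{\otimes p}$, with noise levels $\Delta_2$ and $\Delta_p$, and runs gradient flow on the joint likelihood.

Our motivation is the explanation proposed by Sarao Mannelli et al. (2019). The flow first approaches marginally stable states, called threshold states. It should find $v$ precisely when their Hessian has an outlying eigenvalue in the direction of $v$. In the normalization of Section 3, this BBP criterion reads $\theta>1$, where $\theta$ is the strength of the matrix signal. For the likelihood it becomes

$$\Delta_2<\Delta_2^{\rm GF}:=\frac{-\Delta_p+\sqrt{\Delta_p^2+4(p-1)\Delta_p}}{2(p-1)}.\tag{1}$$

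Their dynamical derivation sends the dimension to infinity, starts from an arbitrarily small overlap, and asks whether it grows at long times. They left a rigorous treatment of the threshold open.

In this article we prove that the overlap grows far below the predicted threshold. With a noiseless matrix, every positive initial overlap leads to recovery as soon as $\theta>2/p$. Thus the criterion overstates the required signal by a factor of at least $p/2$. The growth in this range is slower than exponential, so a search for exponential instabilities does not detect it.

The proof does not solve the aging dynamics. It uses an upper bound on the noise energy of every state that an iteration of bounded length can reach. If the signal holds the flow at a small overlap, removing the resulting displacement would increase that energy. The state must therefore lie strictly below the bound, and homogeneity turns this deficit into an instability.

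Finally, we treat the noisy likelihood. When $\Delta_p$ is small, the flow recovers $v$ with $\Delta_2$ up to nearly $p/2$ times the value in (1). The initial overlap may be polynomially small in $\Delta_p$, with an exponent that diverges as $\theta\uparrow1$. At fixed positive matrix noise and $\varepsilon\to0$, our recovery result is conditional.

### 1.1 Related work and paper organization

**Gradient dynamics with a spike:** Ros et al. (2019) study the landscape of $p$-spin noise plus a signal of degree $k$. Ben Arous, Gheissari and Jagannath (2020) study its dynamics and show that a sufficiently large constant signal suffices when $k=2$. Our first theorem covers that model, at signal strengths where the threshold states have no outlier. Recent work treats Langevin mixing for spiked matrices (Gheissari, Grant and Yu, 2026) and averaged annealed dynamics for tensor PCA (Das and Schramm, 2026). To our knowledge, recovery by plain gradient flow from arbitrarily small overlap below the BBP value has not been proved before.

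**Dynamics without a spike:** The equations of Cugliandolo and Kurchan (1993) were justified by Ben Arous, Dembo and Guionnet (2006). Sellke (2024) proved that low-temperature dynamics attains the threshold energy in pure models. Huang and Sellke (2025b) proved that Langevin dynamics avoids stable optima in bounded time. Lemma 2 below is a counterpart of the energy bound for Lipschitz algorithms of Huang and Sellke (2025a), whose value is attained by the algorithm of Subag (2021). We prove the version we need. We also use the conditioning method of Bolthausen (2014) and the known idea of expanding iterates over trees (Bayati, Lelarge and Montanari, 2015; Jones and Pesenti, 2025).

**Paper organization:** Section 2 introduces notation. Section 3 presents the model, the algorithm and its limit. Section 4 states the results. Open extensions and all proofs are in the supplementary material.

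## 2 Notation and Preliminaries

Fix $p\ge3$ and $\rho\in[0,1)$. Define

$$\xi(q)=\frac{\rho q^2}{2}+\frac{(1-\rho)q^p}{p(p-1)},\qquad E=\int_0^1\sqrt{\xi''(q)}\,dq .$$

Then $\xi''(1)=1$, $E<1$ and $E=2/p+O(\sqrt\rho)$. Positive constants $c,C$ may change between lines.

A *tree* is either a leaf, labelled $U$ or $V$, or a root with an ordered list of $1$ or $p-1$ children that are trees. Trees are finite, and leaves have depth zero. Let $\mathcal H$ be the real Hilbert space with the trees as an orthonormal basis, so that

$$\mathcal H=\operatorname{span}(U,V)\oplus\mathcal H\oplus\mathcal H^{\otimes(p-1)}.$$

We write $X\ge0$ if all coordinates are nonnegative, and $\Pi_n$ for the projection onto trees of depth at most $n$. Define

$$\Phi(X)=0\oplus\sqrt\rho\,X\oplus\sqrt{\tfrac{1-\rho}{p-1}}\,X^{\otimes(p-1)},\qquad f(X)=\langle X,\Phi(X)\rangle .$$

With $J=J_X$ the derivative of $\Phi$ at $X$, we have $\nabla f(X)=\Phi(X)+J^\top X$. The first identity below is immediate, and the others follow by differentiation:

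$$\langle\Phi(X),\Phi(Y)\rangle=\xi'(\langle X,Y\rangle),\qquad J^\top\Phi(Y)=\xi''(\langle X,Y\rangle)Y,\tag{2}$$

$$\langle JY,JZ\rangle=\langle Y,Z\rangle+\xi'''(1)\langle X,Y\rangle\langle X,Z\rangle\quad\text{if }\|X\|=1.\tag{3}$$

Also $\xi'''(1)\le p-2$, $J^\top U=J^\top V=0$ and $\Pi_{n+1}\Phi(X)=\Phi(\Pi_nX)$.

## 3 Methodology

### 3.1 Model

For a unit vector $v\in\mathbb R^N$, we observe

$$\mathbf M=vv^\top+\sqrt{2\Delta_2/N}\,\mathbf W,\qquad \mathcal T=v^{\otimes p}+\sqrt{p\Delta_p/N}\,\mathcal W,$$

where all noise entries are independent standard Gaussians. The objective on the unit sphere is

$$F_N(x)=\frac\theta2\langle\mathbf M,x^{\otimes2}\rangle+\frac\lambda p\langle\mathcal T,x^{\otimes p}\rangle .$$

Scaling the objective only rescales time. We therefore impose $\theta^2\Delta_2+(p-1)\lambda^2\Delta_p=1$ and put $\rho=\theta^2\Delta_2$. Then

$$F_N(x)=H(x)+g(\langle x,v\rangle),\qquad g(m)=\frac{\theta m^2}2+\frac{\lambda m^p}p,\tag{4}$$

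where $H$ is centered Gaussian with covariance $\xi(\langle x,y\rangle)/N$. We also allow $\lambda=0$ in (4). The bulk of the noise Hessian has edge $2$, so the BBP criterion is $\theta>1$.

The maximum likelihood weights are

$$\theta=\frac1{\sigma\Delta_2},\qquad\lambda=\frac1{\sigma\Delta_p},\qquad\sigma^2=\frac1{\Delta_2}+\frac{p-1}{\Delta_p}.\tag{5}$$

For these weights, $\theta>1$ is equivalent to (1).

### 3.2 Algorithm

We run the spherical gradient flow

$$\dot x_t=\nabla F_N(x_t)-\langle x_t,\nabla F_N(x_t)\rangle x_t,\qquad x_0=\varepsilon v+\sqrt{1-\varepsilon^2}\,u.$$

Here $\varepsilon\in(0,1/2]$, and $u\perp v$ is a unit vector independent of the noise. As in the conjecture, we let $N\to\infty$ first.

The limit is again a gradient flow. On the unit sphere of $\mathcal H$, let $F(X)=f(X)+g(\langle X,V\rangle)$ and

$$\dot X_t=\nabla F(X_t)-\langle X_t,\nabla F(X_t)\rangle X_t,\qquad X_0=\varepsilon V+\sqrt{1-\varepsilon^2}\,U.\tag{6}$$

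**Proposition 1.** For every fixed $t$, $\langle x_t,v\rangle$ converges in probability to $m(t):=\langle X_t,V\rangle$ as $N\to\infty$.

## 4 Theoretical Analysis

We begin with a noiseless matrix, where the mechanism is simplest and $\varepsilon$ is unrestricted. We then turn to a noisy matrix.

### 4.1 Case 1: Noiseless Matrix

**Assumption 1** (Noise structure). $\rho=0$, so that $E=2/p$.

Under this assumption, the tensor alone makes the landscape rough. The spike could be read from the matrix, so the question here concerns the algorithm. The case $\lambda=0$ is the $k=2$ model of Section 1.1.

**Assumption 2** (Signal strength). $\theta>E$.

This replaces the BBP value $1$ by the threshold energy. Under Assumption 1 it reads $\theta>2/3$ for $p=3$ and $\theta>1/2$ for $p=4$.

**Theorem 1** (Recovery from every positive overlap). Suppose Assumptions 1 and 2 hold and $\lambda\ge0$. There are $c,C>0$ depending only on $(p,\theta,\lambda)$, and $c_0,C_0>0$ depending only on $(p,\theta)$, with the following properties.

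1. **Recovery.** For every $\varepsilon\in(0,1/2]$, we have $m(t)\ge c$ for all $t\ge C\varepsilon^{-3}$.
2. **Final accuracy.** $\liminf_{t\to\infty}m(t)\ge\max\{c_0,\,1-C_0/\lambda\}$.
3. **Slow escape.** If $\theta<1$ and $\varepsilon\le c$, then $m(t)\le\sqrt\varepsilon$ for all $t\le c\log^3(1/\varepsilon)$.

Throughout $2/p<\theta<1$, the flow therefore reaches an overlap that does not depend on $\varepsilon$, in a time that does not depend on $N$. The final overlap is close to one when the tensor signal is strong. Part 3 shows that no exponential instability is responsible.

### 4.2 Case 2: Noisy Matrix

**Assumption 3** (Maximum likelihood at low noise). The weights are given by (5), $\theta\in(2/p,1)$ is fixed, and $\Delta_p$ is sufficiently small in terms of $(p,\theta)$.

In this regime $\rho\asymp\Delta_p^{1/2}$ and $\lambda\asymp\Delta_p^{-1/2}$. Moreover $\Delta_2/\Delta_2^{\rm GF}\to1/\theta\in(1,p/2)$ as $\Delta_p\to0$, so the conjecture predicts failure.

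**Theorem 2** (Recovery for the likelihood). There is $\gamma=\gamma(p,\theta)>0$, with $\gamma\to\infty$ as $\theta\uparrow1$, such that the following holds under Assumption 3. If

$$\varepsilon\ge\Delta_p^{\kappa},\qquad\kappa=\frac1{2(p-2)}+\frac\gamma{p+1},$$

then $\liminf_{t\to\infty}m(t)\ge1-C\sqrt{\Delta_p}$, where $C=C(p,\theta)$.

The tensor signal becomes comparable to the matrix signal at overlap $\Delta_p^{1/(2(p-2))}$. Theorem 2 starts polynomially below that scale, where the linear stability analysis behind (1) is meant to apply. For any prescribed power of $\Delta_p$ as initial overlap, recovery extends past (1) by a constant factor.

The last result holds at every noise level. We say that the flow *forgets* if $\int_0^{t_0}R(t,u)\,du\to0$ as $t\to\infty$ for every $t_0$, where $R$ is the response function defined in (S2). This is the weak long-term memory property of Cugliandolo–Kurchan theory.

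**Theorem 3** (Arbitrary noise). Let $\rho\in[0,1)$ and $\lambda\ge0$, and suppose Assumption 2 holds. Put $m_1=\sqrt{1-E/\theta}$. Then $m(t)\ge\min\{\varepsilon,m_1\}$ for all $t$. If the flow forgets, then $\liminf_{t\to\infty}m(t)\ge m_1$.

Since $E<1$, there is always a range below the BBP value in which a small overlap never falls below its initial value. In that range, recovery can fail only if the flow permanently remembers a finite initial period.

---

# Supplementary Material

Section S.1 describes open extensions. Section S.2 proves the theorems, Section S.3 proves the lemmas, and Section S.4 proves Proposition 1.

## S.1 Open Extensions

We do not prove that $2/p$ is optimal. The Cugliandolo–Kurchan solution has total integrated response $p-1$ in our normalization, which heuristically suggests the threshold $1/(p-1)$.

At fixed $\rho>0$, recovery from every $\varepsilon>0$ remains conditional on forgetting. Memory in mixed models is a delicate question even without a spike (Folena and Zamponi, 2023; Lang et al., 2026).

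We also do not treat $\varepsilon\asymp N^{-1/2}$, which would require control of times growing with $N$.

## S.2 Proof of Main Theorems

For a unit vector $X\in\mathcal H$, write

$$m=\langle X,V\rangle,\quad h=g'(m),\quad\mu=\langle X,\nabla F(X)\rangle,\quad G=\Phi(X)+J^\top X+hV-\mu X,$$

$$\ell=E-f(X),\qquad s=2-\mu,\qquad e=F(X)-E=g(m)-\ell .$$

Along the flow, $\dot X=G$ and $\dot e=\|G\|^2$. Since $F$ is bounded and $G$ is Lipschitz in time, $G\to0$ as $t\to\infty$.

The quadratic part of $f$ is at most $\sqrt\rho$ in absolute value, and the rest is homogeneous of degree $p$. Euler's identity gives

$$s=p\ell-hm+O(\sqrt\rho),\tag{S1}$$

with no error term when $\rho=0$.

Let $Q(t,u)=\langle X_t,X_u\rangle$. For $t\ge u$, define $R$ and $\Sigma$ by $R(u,u)=1$ and

$$\partial_tR(t,u)=-\mu(t)R(t,u)+\int_u^t\Sigma(t,w)R(w,u)\,dw,\qquad\Sigma(t,u)=R(t,u)\,\xi''(Q(t,u)).\tag{S2}$$

### S.2.1 Proof of Theorem 1

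The proof has four steps. Step 1 keeps the overlap away from zero. Step 2 bounds the gradient from below at small overlap. Step 3 integrates this bound, and Step 4 proves slow escape. Lemmas 1–4 and 6 hold for every $\rho\in[0,1)$.

**Step 1: The overlap persists.**

**Lemma 1.** Along the flow, $X_t\ge0$, $R\ge0$, and

$$X_t=R(t,0)X_0+\int_0^tR(t,u)\big(\Phi(X_u)+h(u)V\big)\,du,\tag{S3}$$

$$\dot m=h-\mu m+\int_0^t\Sigma(t,u)m(u)\,du,\qquad\mu=hm+f(X_t)+\int_0^t\Sigma(t,u)Q(t,u)\,du.\tag{S4}$$

**Lemma 2.** Every unit $X\in\mathcal H$ satisfies $f(X)\le E$. If also $\rho\le1/2$ and $\|\Pi_DX\|^2\ge\zeta>0$, then $\ell\ge c(p,\zeta)/(D+1)$.

These two lemmas give a minimum principle.

**Lemma 3.** If $\theta>E$, then $m(t)\ge\min\{\varepsilon,m_1\}$ for all $t$.

**Step 2: The flow cannot stop at a small overlap.** The first lemma converts $s>0$ into a gradient bound. The second bounds the energy deficit.

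**Lemma 4.** If $X\ge0$ is a unit vector with $s>0$, then $\|G\|^2\ge c(p)\,s^{5/2}$.

**Lemma 5.** Let $\rho=0$, and let $X\ge0$ be a unit vector with $0<m\le1/2$ and $\|G\|\le m$. For every integer $K\ge1$,

$$\ell\ge\frac{h^2}2\Big(1-\frac1K\Big)-C(p,K)\,m\big(\|G\|+m^2\big).$$

By Assumption 2, we can choose $K$ with $\beta:=\frac{p\theta}2(1-1/K)-1>0$. Since $h\ge\theta m$, Lemma 5 and (S1) give

$$s\ge\theta\beta m^2-Cm\big(\|G\|+m^2\big).$$

Hence there is $c_0=c_0(p,\theta)$ such that $m\le c_0$ and $\|G\|\le c_0m$ together imply $s\ge\theta\beta m^2/2$. Apply Lemma 4 in that case, and use $\|G\|>c_0m$ otherwise. This gives

$$\|G\|^2\ge c\,m^5\qquad\text{whenever }0<m\le c_0.\tag{S5}$$

**Step 3: Recovery.** Substituting $\ell=g(m)-e$ in (S1) yields

$$s=-pe+\tfrac{p-2}2\,\theta m^2.\tag{S6}$$

Let $e_0=(p-2)\theta c_0^2/(4p)$. If $e\le e_0$ and $m>c_0$, then $s\ge(p-2)\theta c_0^2/4$. By Lemma 4, the bound in (S5) therefore holds whenever $e\le e_0$, after decreasing $c$.

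We have $m\ge m_1\varepsilon$ by Lemma 3, and $e\le g(m)\le Cm^2$. When $e<0$, (S6) and Lemma 4 also give $\|G\|^2\ge c|e|^{5/2}$. Together these imply

$$\dot e\ge c\big(|e|+\varepsilon^2\big)^{5/2}\qquad\text{while }e\le e_0 .$$

Thus $e$ reaches $e_0$ within time

$$C\int_{\mathbb R}\big(|z|+\varepsilon^2\big)^{-5/2}dz\le C\varepsilon^{-3}.$$

From then on $g(m)\ge e\ge e_0$, which proves part 1.

Since $G\to0$ and $m$ stays away from zero, (S5) forces $m(t)>c_0$ for all large $t$. Moreover $\mu\le2+hm$, so (S4) gives $\dot m\ge h(1-m^2)-2m$. As $\dot m\to0$, we obtain $\lambda c_0^{p-2}(1-m^2)\le2+o(1)$. This proves part 2.

**Step 4: Slow escape.** Fix $b\ge0$. Define weights on trees by $\Psi(V)=1$, $\Psi(U)\in\{0,1\}$, and

$$\Psi(\tau)=e^{2b}\sum_{\tau'\text{ child of }\tau}\Psi(\tau').$$

We regard $\Psi$ as a diagonal operator.

**Lemma 6.** The quantity $n(t)=\langle X_t,\Psi X_t\rangle$ is finite and satisfies

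$$\tfrac12\dot n\le(2\cosh b-\mu)\,n+(h-m)m.$$

Take $b=0$ and $\Psi(U)=0$. Then $n(0)=\varepsilon^2$ and $n\ge m^2$. Let $t_1$ be the first time at which $m=\sqrt\varepsilon$. If $\theta<1$ and $\varepsilon$ is small, then $h\le m$ up to $t_1$, so $\dot n\le2sn$.

Step 3 gives $e(t)\ge-C(1+t)^{-2/3}$. By (S6), $s\le C(1+t)^{-2/3}+C\varepsilon$ on $[0,t_1]$. Therefore

$$\log(1/\varepsilon)\le\log\frac{n(t_1)}{n(0)}\le Ct_1^{1/3}+C\varepsilon t_1,$$

which proves part 3. ∎

### S.2.2 Proof of Theorem 2

We show that the overlap grows polynomially in time until the tensor signal takes over. No constant in this proof depends on $\Delta_p$ or $\varepsilon$.

**Step 1: A sufficient overlap.** For small $\rho$, (S1), (S4) and Lemma 2 give

$$\dot m\ge m\big(\lambda m^{p-2}(1-m^2)-3\big).\tag{S7}$$

Let $m_*=(4/\lambda)^{1/(p-2)}$. The bracket is positive on $[m_*,1-C/\lambda]$. It therefore suffices to show that $m$ reaches $m_*$.

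Put $\nu=\sqrt\rho+m_*^2$ and $T=\nu^{-3/2}$. Suppose, for a contradiction, that $m\le m_*$ on $[0,T]$. On this interval,

$$h\le5m,\qquad e=-\ell+O(\nu),\qquad s=p\ell+O(\nu).$$

Lemma 4 gives $\dot e\ge c|e|^{5/2}$ while $e\le-C\nu$. It follows that

$$\ell(t)+|s(t)|+\int_t^T\|G\|^2\le C(1+t)^{-2/3},\qquad t\le T,\tag{S8}$$

where $C$ depends only on $p$. Below, $o(1)$ denotes a quantity tending to zero as $t\to\infty$, uniformly over the parameters for which $t\le T$.

**Step 2: Early times contribute little.** We claim that for each $\zeta>0$ there is $\delta=\delta(p,\zeta)\in(0,1)$ with

$$\int_{\delta t}^t\Sigma(t,u)\,du\ge2-\frac2p-\zeta-o(1).\tag{S9}$$

Apply Lemma 6 with $\Psi(U)=1$ and $b=(\delta t)^{-1/3}$. Here $n(0)=1$ and $n\ge1$. By (S8), $\log n(u)\le C_1(\delta t)^{1/3}$ for $u\le\delta t$.

Set $D=\lceil C_1(\delta t)^{2/3}\rceil$. Trees of depth greater than $D$ have weight at least $e^{2bD}$, so

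$$\|(I-\Pi_D)X_u\|^2\le\exp\big(-C_1(\delta t)^{1/3}\big),\qquad u\le\delta t.$$

The same bound holds for $\|(I-\Pi_{D+1})\Phi(X_u)\|^2$, because $\xi''\le1$ on $[0,1]$.

The speed of the flow is bounded, so $Q\ge1/2$ within any interval $I$ of a small fixed length. Positivity in (S3) gives

$$\xi'(1/2)\Big(\int_IR(t,u)\,du\Big)^2\le\Big\|\int_IR(t,u)\Phi(X_u)\,du\Big\|^2\le1.$$

Hence $\int_0^tR(t,u)\,du\le C(1+t)$.

Let $X^{\rm old}=\int_0^{\delta t}R(t,u)\Phi(X_u)\,du$. Then $0\le X^{\rm old}\le X_t$, and the preceding bounds give $\|(I-\Pi_{D+1})X^{\rm old}\|=o(1)$. Using $q\xi''(q)\le(p-1)\xi'(q)$ and $\xi'(q)\le q$, we find

$$\int_0^{\delta t}\Sigma Q\,du\le(p-1)\langle X^{\rm old},\Phi(X_t)\rangle\le(p-1)\|\Pi_DX_t\|+o(1).$$

If $\|\Pi_DX_t\|\ge\zeta/(p-1)$, Lemma 2 gives $\ell(t)\ge c(p,\zeta)(\delta t)^{-2/3}$ for large $t$. This contradicts (S8) when $\delta$ is small. So the last integral is at most $\zeta+o(1)$.

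Finally, (S4) and (S8) give $\int_0^t\Sigma Q\,du=2-2/p+o(1)$. Since $Q\le1$, (S9) follows.

**Step 3: The most recent times contribute one.** Fix $L$. By (S8), $\mu\to2$ and $Q\to1$ uniformly on $[t-L,t]$. Gronwall's inequality in (S2) shows that $\Sigma(t,t-\tau)\to r(\tau)$ uniformly for $\tau\le L$, where

$$r'=-2r+r*r,\qquad r(0)=1.$$

The solution is nonnegative. Its Laplace transform is $(z+2-\sqrt{z^2+4z})/2$, so $\int_0^\infty r=1$. Thus, for every $\zeta'>0$, some $L$ satisfies

$$\int_{t-L}^t\Sigma(t,u)\,du\ge1-\zeta'-o(1).\tag{S10}$$

**Step 4: Polynomial growth.** Take $\zeta=(\theta-2/p)/2$. Then $1-2/p-\zeta>1-\theta$, so there is $\gamma>0$ with

$$\delta^\gamma\,(1-2/p-\zeta)>1-\theta.\tag{S11}$$

As $\theta\uparrow1$, $\delta$ can be kept fixed, so we may choose $\gamma\to\infty$.

Let $t$ minimize $m(t)(1+t)^{-\gamma}$ on $[0,T]$. If $t>0$, then $\dot m(t)/m(t)\le\gamma/t$, and $m(u)\ge m(t)(u/t)^\gamma$ for $u\le t$. By (S4), (S9) and (S10),

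$$\frac\gamma t\ge\theta-\mu+\int_0^t\Sigma(t,u)\Big(\frac ut\Big)^{\gamma}du\ge\theta-1+\delta^\gamma\Big(1-\frac2p-\zeta\Big)-\zeta'-o(1).$$

Choose $\zeta'$ smaller than the gap in (S11). The inequality then fails for all $t$ larger than a constant $t_0$, so the minimizer lies in $[0,t_0]$.

On that interval, (S7) gives $m\ge\varepsilon e^{-3t_0}$. We conclude that $m(T)\ge c\,\varepsilon T^\gamma$.

Now $m_*\asymp\Delta_p^{1/(2(p-2))}$ and $\nu\le C\Delta_p^{1/(p+1)}$. Hence

$$m(T)\ge c\,m_*\,\Delta_p^{-\gamma/(2(p+1))}>m_*$$

for small $\Delta_p$, which is a contradiction. ∎

### S.2.3 Proof of Theorem 3

The first claim is Lemma 3. For the second, let $a=\liminf m(t)>0$. Given $\zeta\in(0,a)$, choose $t_0$ such that $m\ge a-\zeta$ after $t_0$. Since $\Sigma\le R$ and $Q\le1$, forgetting gives

$$\int_0^t\Sigma m\,du\ge(a-\zeta)\int_0^t\Sigma Q\,du-o(1).$$

Insert this in (S4) along a sequence with $m(t)\to a$, and recall that $\dot m\to0$. Letting $\zeta\to0$ and using Lemma 2 gives $0\ge\theta a(1-a^2)-Ea$. Thus $a\ge m_1$. ∎

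## S.3 Proofs of Lemmas 1–6

### S.3.1 Proof of Lemma 1

The map $\nabla F$ preserves the nonnegative cone. Regard $\mu(t)$ as given and remove it by an integrating factor. Picard iteration then gives $X_t\ge0$, and hence $0\le Q\le1$.

The same iteration constructs a nonnegative solution of (S2). It is dominated by the solution with $\mu=0$ and $\xi''=1$, which is at most $e^{2(t-u)}$. Uniqueness follows from Gronwall's inequality.

Let $\tilde X_t$ be the right side of (S3). By (S2) and Fubini's theorem,

$$\dot{\tilde X}_t=-\mu\tilde X_t+\Phi(X_t)+hV+\int_0^t\Sigma(t,u)\tilde X_u\,du .$$

By (2), $J^\top\tilde X_t=\int_0^t\Sigma(t,u)X_u\,du$. Hence $Z=\tilde X-X$ solves

$$\dot Z_t=-\mu Z_t+J^\top Z_t+\int_0^t\Sigma(t,u)Z_u\,du,\qquad Z_0=0.$$

Thus $Z=0$, which proves (S3) and shows that $J^\top X_t=\int_0^t\Sigma X_u\,du$. Pairing $G$ with $V$ and with $X_t$ gives (S4). ∎

### S.3.2 Proof of Lemma 2

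Put $q_n=\|\Pi_nX\|^2$, $q_{-1}=0$ and $z=\sqrt{\xi''}$. The function $z$ is increasing. The component of $\Phi(X)$ at depth $n+1$ has squared norm

$$\xi'(q_n)-\xi'(q_{n-1})\le z(q_n)\int_{q_{n-1}}^{q_n}z .$$

Apply Cauchy–Schwarz at each depth, followed by $\sqrt{ab}\le(a+b)/2$. This gives

$$f(X)\le\frac12\sum_{n\ge0}z(q_n)(q_{n+1}-q_n)+\frac E2 .$$

Consequently,

$$\ell\ge\frac12\sum_{n\ge-1}\int_{q_n}^{q_{n+1}}\big(z(q)-z(q_n)\big)\,dq\ge0 .$$

If $q_D\ge\zeta$, the points $q_n$ divide $[\zeta/2,\zeta]$ into at most $D+1$ pieces. For $\rho\le1/2$ we have $z'\ge c(p,\zeta)$ there, so each piece contributes at least a constant times its squared length. Cauchy–Schwarz gives the second claim. ∎

### S.3.3 Proof of Lemma 3

Suppose $m$ reaches a level $a\in(0,\min\{\varepsilon,m_1\})$. At the first such time, $\dot m\le0$ and $m(u)\ge a\ge aQ(t,u)$ for all earlier $u$. But (S4) and Lemma 2 then give

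$$\dot m\ge h(1-a^2)-f(X_t)\,a\ge a\big(\theta(1-a^2)-E\big)>0,$$

a contradiction. ∎

### S.3.4 Proof of Lemma 4

Since $0\le\mu<2$, write $\mu=2\cos\omega$ with $\omega\in(0,\pi/2]$. Then $s\le\omega^2$. Define

$$Y_n=J^nX,\qquad a_n=\langle X,Y_n\rangle\ge0,\qquad n_0=\lceil2\pi/\omega\rceil,\qquad A=\max_{0\le n\le n_0}a_n\ge1 .$$

For $n\ge1$ we have $Y_n\perp V$. Since $J^\top\Phi(X)=X$,

$$a_{n+1}-\mu a_n+a_{n-1}=\langle G,Y_n\rangle .\tag{S12}$$

By (3), $\|Y_n\|^2\le pn_0A^2$ for $n\le n_0$. Solving (S12), we obtain $B\ge0$ and $\varphi$ such that

$$a_n=B\cos(n\omega-\varphi)+\sum_{k=1}^{n-1}\frac{\sin((n-k)\omega)}{\sin\omega}\langle G,Y_k\rangle .$$

For $n\le n_0$, the sum is at most $C\|G\|\omega^{-5/2}A$ in absolute value.

Suppose this bound is at most $A/4$. Evaluating at the maximum gives $B\ge3A/4$. The angles $n\omega$ traverse a full period in steps of at most $\pi/2$, so $\cos(n\omega-\varphi)\le-1/\sqrt2$ for some $n\le n_0$. For that $n$ we get $a_n<0$, a contradiction.

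Hence $\|G\|^2\ge c\,\omega^5\ge c\,s^{5/2}$. ∎

### S.3.5 Proof of Lemma 5

We move $X$ against the displacement caused by the signal and apply Lemma 2 to the resulting vector. Implicit constants depend only on $(p,K)$.

Let $Y_n=J^nV\ge0$ and $a_n=\langle X,Y_n\rangle\ge0$. Then $a_0=m$ and

$$\langle G,V\rangle=a_1+h-\mu m .$$

Lemma 2 and (S1) give $\mu\le2+hm$. With $\|G\|\le m\le1/2$, we obtain $h(1-m^2)\le3m$. Thus $h\le4m$, $\mu\le3$ and $a_1=O(m)$.

The recurrence (S12) also holds for this sequence, and $\|J\|^2\le p-1$. So $a_n=O(m)$ for $n\le K$. Since $V\perp Y_n$ for $n\ge1$, identity (3) now gives

$$\langle Y_j,Y_k\rangle=\mathbf 1_{\{j=k\}}+O(m^2),\qquad j,k\le K .$$

Let $y_k=1-k/K$ and $Z=\sum_{k<K}y_kY_k$. Then $Z\ge0$, $\langle V,Z\rangle=1$ and $0\le\langle X,Z\rangle=O(m)$. Also

$$\|Z\|^2-\langle Z,JZ\rangle=\sum_{k<K}y_k(y_k-y_{k+1})+O(m^2)=\frac12\Big(1+\frac1K\Big)+O(m^2).\tag{S13}$$

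By homogeneity and Lemma 2,

$$f(X-hZ)\le\frac2p\|X-hZ\|^p=\frac2p-2h\langle X,Z\rangle+h^2\|Z\|^2+O(m^4).$$

For a lower bound, the second-order Taylor coefficient of $f$ in direction $Z$ is

$$\langle Z,JZ\rangle+\tfrac12\langle X,D^2\Phi(X)[Z,Z]\rangle .$$

Its second term is nonnegative because $X,Z\ge0$. Using $\nabla f=G+\mu X-hV$, we get

$$f(X-hZ)\ge f(X)-h\langle G,Z\rangle-\mu h\langle X,Z\rangle+h^2+h^2\langle Z,JZ\rangle-O(m^3).$$

Compare the two bounds and apply (S13):

$$\ell\ge\frac{h^2}2\Big(1-\frac1K\Big)+s\,h\langle X,Z\rangle-O\big(m\|G\|+m^3\big).$$

Since $s\ge-hm$, the middle term is at least $-O(m^4)$. ∎

### S.3.6 Proof of Lemma 6

When $\Psi(U)=1$, all weights are at least one and a parent weighs at least as much as each child. The multilinear maps in $\nabla F$ are therefore bounded in the norm $\langle X,\Psi X\rangle^{1/2}$, and (6) is locally well posed in that norm. The inequality proved below excludes blow-up. This norm also dominates the weights with $\Psi(U)=0$.

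The definition of $\Psi$ gives $\Psi\Phi(X)=e^{2b}J\Psi X$. By (2), $\langle\Phi(X),\Psi\Phi(X)\rangle=e^{2b}n$, and

$$\tfrac12\dot n=(1+e^{-2b})\langle X,\Psi\Phi(X)\rangle+hm-\mu n .$$

Since $\Phi(X)\perp V$, Cauchy–Schwarz gives

$$\langle X,\Psi\Phi(X)\rangle\le e^b\sqrt{n(n-m^2)}\le e^b\,(n-m^2/2).$$

Substituting and using $\cosh b\ge1$ proves the lemma. ∎

## S.4 Proof of Proposition 1

By the standard net bound for Gaussian tensors, $\nabla H$ and $\nabla^2H$ are bounded on the ball of radius $2$, uniformly in $N$, with probability tending to one. Euler schemes with step $\eta$ therefore approximate both flows within $O(\eta)$ on bounded time intervals. It suffices to compare their iterates $x_k$ and $X_k$ for fixed $\eta$.

Write $Q_{jk}=\langle X_j,X_k\rangle$. By (2) and induction, there are numbers $R_{kj}$ with

$$X_k\in\operatorname{span}(U,V)+\sum_{j<k}R_{kj}\Phi(X_j),\qquad\nabla f(X_k)=\Phi(X_k)+\sum_{j<k}R_{kj}\xi''(Q_{kj})X_j .$$

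Set $R_{kj}=0$ for $j\ge k$. The greatest depth occurring in $X_k$ is exactly $k$. So the $X_j$ are linearly independent, and so are the $\Phi(X_j)$. Define

$$z_k=\nabla H(x_k)-\sum_{j<k}R_{kj}\xi''(Q_{kj})x_j .$$

We prove by induction that the Gram matrix of $(u,v,z_0,\dots,z_{k-1})$ converges in probability to that of $(U,V,\Phi(X_0),\dots,\Phi(X_{k-1}))$. Given this statement, the Euler recursion shows that each $x_i$ with $i\le k$ is, up to $o_P(1)$, the same linear combination as $X_i$. This yields the proposition. The case $k=0$ is immediate.

**Conditional mean.** Condition on $\nabla H(x_j)$ for $j<k$. Each query point is determined by the earlier observations, so Gaussian conditioning applies with these points held fixed. The conditional mean of $H$ is

$$H_w(x)=\sum_{j<k}\langle w_j,x\rangle\,\xi'(\langle x_j,x\rangle),$$

where $w$ solves $\nabla H_w(x_i)=\nabla H(x_i)$ for $i<k$.

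This linear system has an inverse bounded uniformly in $N$, with probability tending to one. Indeed, its quadratic form is $N\operatorname{Var}\sum_j\langle w_j,\nabla H(x_j)\rangle$, computed at fixed points. This is at least a constant times the squared norm of the symmetric coefficient tensor of

$$P(x)=\sum_j\langle w_j,x\rangle\langle x_j,x\rangle^{p-1}.$$

Let $x_i^*$ be the basis dual to the $x_j$ in their span. It is bounded because their Gram matrix has a nonsingular limit. Since $p\ge3$,

$$w_i=\nabla P(x_i^*)-(p-1)P(x_i^*)\,x_i ,$$

so the norm of that coefficient tensor controls $w$.

Let $\Gamma=(\xi'(Q_{ij}))_{i,j<k}$ and $\tilde w_j=\sum_l(\Gamma^{-1})_{jl}z_l$. The induction hypothesis gives $\langle\tilde w_j,x_i\rangle\to R_{ij}$. Hence, for $i\le k$,

$$\nabla H_{\tilde w}(x_i)=\sum_{j<k}\xi'(Q_{ij})\tilde w_j+\sum_{j<i}R_{ij}\xi''(Q_{ij})x_j+o_P(1).$$

For $i<k$ this equals $\nabla H(x_i)+o_P(1)$, so $w=\tilde w+o_P(1)$. Taking $i=k$ shows that the conditional mean of $z_k$ is $\sum_{j<k}d_j\tilde w_j+o_P(1)$, where $d_j=\xi'(Q_{kj})$.

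**Conditional fluctuation.** At fixed points,

$$\operatorname{Cov}\big(\nabla H(x),\nabla H(y)\big)=\frac{\xi'(\langle x,y\rangle)I+\xi''(\langle x,y\rangle)\,yx^\top}N .$$

The gradient components inside and orthogonal to $\operatorname{span}(x_0,\dots,x_k)$ are therefore independent. The conditional fluctuation inside this span is $o_P(1)$. On its complement, the fluctuation is isotropic Gaussian with coordinate variance

$$\frac{\xi'(Q_{kk})-d^\top\Gamma^{-1}d+o_P(1)}N .$$

It is asymptotically orthogonal to all earlier vectors, and its squared norm converges to $\xi'(Q_{kk})-d^\top\Gamma^{-1}d$.

By (2), this matches the decomposition of $\Phi(X_k)$ into its projection on the earlier $\Phi(X_j)$ and an orthogonal remainder. The induction is complete. ∎
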